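# CONVERGENCE OF THE SIMPLE ALGORITHM: SHARP WORST-CASE CONDITIONS ON THE RELAXATION FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** SIMPLE is the segregated iteration behind many incompressible flow codes. Its relaxation factors $\alpha_u\in(0,1)$ and $\alpha_p>0$ are usually set by experience. We analyze it for saddle point systems whose leading block $A$ may be nonsymmetric but has a positive definite symmetric part. Stabilization is allowed, and the pressure correction may use any fixed symmetric preconditioner that dominates the pressure matrix. With exact momentum solves, SIMPLE converges for all such systems if and only if $\alpha_p\le 2(1-\alpha_u)$. With one Gauss–Seidel sweep, it converges for all such systems with $A$ diagonally dominant by rows and columns if and only if
$$\frac{\alpha_u^2}{2\sqrt{1-\alpha_u}}\le\alpha_p\le 2(1-\alpha_u).$$
If $A$ is in addition an M-matrix, any fixed number of Jacobi, Gauss–Seidel, or ILU sweeps gives convergence when $\alpha_u\le\frac12$ and $\alpha_u/2\le\alpha_p<2(1-\alpha_u)$. We also prove global convergence to energy stable steady Navier–Stokes flows, for skew-symmetric convection, exact momentum solves, and sufficient underrelaxation.

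**Key words.** saddle point, SIMPLE, pressure correction, underrelaxation, Gauss–Seidel, convergence analysis, Oseen problem

**AMS subject classifications.** 65F10, 65F08, 65N22, 76D05

## 1. Introduction

Discretizations of the Stokes and Oseen equations lead to linear systems

$$K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}b_A\\b_C\end{pmatrix},\qquad K=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}.\tag{1.1}$$

Throughout, $A$ is a real $n\times n$ matrix whose symmetric part is symmetric and positive definite (SPD). The $m\times m$ matrix $C$ is symmetric, nonnegative definite, and positive definite on the null space of $B^T$. Hence $K$ is nonsingular.

The SIMPLE algorithm of Patankar and Spalding [14] depends on a velocity relaxation factor $\alpha_u\in(0,1)$ and a pressure relaxation factor $\alpha_p>0$. With $D=\operatorname{diag}(A)$, it uses the relaxed momentum matrix and the pressure matrix

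$$A_\omega=A+\frac{1-\alpha_u}{\alpha_u}D,\qquad \widehat S=C+\alpha_uBD^{-1}B^T.$$

Given a nonsingular approximation $Y$ of $A_\omega^{-1}$ and an approximation $M_S$ of $\widehat S$, its iteration matrix is $T=I-P^{-1}K$, where

$$P=\begin{pmatrix}Y^{-1}&\\B&-M_S\end{pmatrix}\begin{pmatrix}I&\alpha_u\alpha_p^{-1}D^{-1}B^T\\&\alpha_p^{-1}I\end{pmatrix}.\tag{1.2}$$

We always assume that $M_S-\widehat S$ is symmetric and nonnegative definite. This covers exact pressure solves and any fixed number of symmetric Gauss–Seidel sweeps or symmetric Galerkin multigrid V-cycles. After scaling, it covers any SPD preconditioner.

The advice available on the two factors is empirical or heuristic. Patankar [13] suggests $(\alpha_u,\alpha_p)=(0.5,0.8)$. The rule $\alpha_p=1-\alpha_u$, related to SIMPLEC [18], is derived in [5] by approximating the neglected part of the velocity correction. Theoretical studies include Fourier smoothing analysis [15], the interpretation as a transforming smoother [19], and the study of SIMPLE as a preconditioner [4, 8]. We are not aware of a theorem saying for which factors the iteration converges.

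For other segregated iterations, Notay [11] proves convergence in norm when $A$ is symmetric, under natural assumptions on the preconditioners for $A$ and for the Schur complement $S=C+BA^{-1}B^T$; see also [3, 20]. SIMPLE is named in [11] as a member of this family, but the results do not settle its convergence. The two factors in (1.2) use different approximations of $A$, and $\widehat S$ is a poor approximation of $S$: for Stokes problems with mesh size $h$, the largest eigenvalue of $\widehat S^{-1}S$ grows like $h^{-2}$. For nonsymmetric $A$, the Uzawa analysis in [1] needs step sizes that shrink as the skew-symmetric part grows.

We say that $A$ is *diagonally dominant* if $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ and $a_{ii}\ge\sum_{j\ne i}|a_{ji}|$ for all $i$. Conservative first order upwind schemes with Dirichlet conditions and a discretely divergence free convecting field give diagonally dominant M-matrices at every Reynolds number. Our main results are as follows.

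* With exact momentum solves, SIMPLE converges for every system (1.1) if and only if
$$\alpha_p\le2(1-\alpha_u).\tag{1.3}$$
* With one Gauss–Seidel sweep, it converges for every system with diagonally dominant $A$ if and only if
$$\frac{\alpha_u^2}{2\sqrt{1-\alpha_u}}\le\alpha_p\le2(1-\alpha_u).\tag{1.4}$$
In particular, too small a value of $\alpha_p$ can cause divergence.
* With any fixed number of Jacobi, Gauss–Seidel, or incomplete LU (ILU) sweeps, it converges for every diagonally dominant M-matrix $A$ if
$$\alpha_u\le\tfrac12,\qquad\tfrac12\alpha_u\le\alpha_p<2(1-\alpha_u).\tag{1.5}$$
This region contains Patankar's choice.

None of these conditions involves the mesh size, the Reynolds number, the inf-sup constant, or the accuracy of $M_S$.

For exact solves, and for sweeps in the interior of (1.5), we also prove bounds of the type advocated in [11], namely $\|T^k\|_E\le\xi\hat\rho^{\,k-1}$ with $\hat\rho<1$. Here $\|\cdot\|_E$ is the norm associated with $E=\operatorname{diag}(D,\ \alpha_u\alpha_p^{-2}M_S)$, and $\xi$ depends only on the relaxation factors. The factor $\hat\rho$ depends also on

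$$\underline\mu=\min_{v\ne0}\frac{v^TAv}{v^TDv},\qquad\overline\mu=\max_{v\neq0}\frac{(Av)^TD^{-1}Av}{v^TAv},\qquad\nu=\lambda_{\min}(M_S^{-1}\widehat S).$$

Note that $\underline\mu\le1\le\overline\mu$ and $0<\nu\le1$.

Section 2 describes the algorithm and its inner solvers. Section 3 derives an energy identity for the pressure correction. The convergence theorems, including one for the Navier–Stokes equations, are in section 4. Section 5 applies them to customary parameter values, and section 6 concludes. The divergence results are proved in the appendix.

## 2. SIMPLE as a segregated iteration

We use the abbreviations

$$\alpha=\alpha_u,\qquad\beta=1-\alpha,\qquad\omega=\beta/\alpha,\qquad\theta=\alpha_p/\beta,\qquad\vartheta=\min(1,\theta).$$

Thus $A_\omega=A+\omega D$, and (1.3) reads $\theta\le2$. One iteration maps $(u,p)$ to $(u^+,p^+)$ as follows.

1. *Predict the velocity:* $v=u+Y(b_A-Au-B^Tp)$.
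2. *Compute the pressure correction:* $p'=M_S^{-1}(Bv-Cp-b_C)$.
3. *Correct both unknowns:* $u^+=v-\alpha D^{-1}B^Tp'$ and $p^+=p+\alpha_pp'$.

Step 1 applies an inner solver, started at $u$, to the system $A_\omega v=b_A-B^Tp+\omega Du$. An *exact momentum solve* means $Y=A_\omega^{-1}$. A *single sweep* means

$$Y=(\alpha^{-1}D-L)^{-1},\qquad A=D-L-U,\qquad|L|+|U|=|D-A|,\tag{2.1}$$

where absolute values are taken entrywise. We do not require $L$ to be triangular. Hence (2.1) includes Jacobi and point, line, or block Gauss–Seidel in any ordering.

As in [11], compatible singular systems reduce to regular ones. Suppose that $B^T$ and $C$ have a common null space, and let the columns of $V$ be an orthonormal basis of its orthogonal complement. Then $Bv-Cp-b_C$ lies in the range of $V$. Therefore $(u,V^Tp)$ follows steps 1–3 with $B$, $C$, $b_C$, $M_S^{-1}$ replaced by $V^TB$, $V^TCV$, $V^Tb_C$, $V^TM_S^{-1}V$.

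From now on, $u$, $v$, and $p$ denote errors; that is, we set $b_A=0$ and $b_C=0$.

## 3. The pressure correction as an exact projection

If $C=0$ and $M_S=\widehat S$, steps 2 and 3 project $v$ onto the null space of $B$. In general they still form an orthogonal projection, but in a larger space. A similar enlargement is used in [12] to identify two splitting methods of convex optimization.

On $\mathbb R^n$ we use the inner product $\langle u,v\rangle=u^TDv$, and we write $\|v\|^2=\langle v,v\rangle$ and $\|v\|_\Omega^2=\langle v,\Omega v\rangle$ for diagonal $\Omega$. On $\mathbb R^m$ we use the Euclidean inner product. On $\mathbb R^n\times\mathbb R^m\times\mathbb R^m$, define

$$\mathcal B(x_1,x_2,x_3)=Bx_1+(C/\alpha)^{1/2}x_2+\big((M_S-\widehat S)/\alpha\big)^{1/2}x_3.$$

Its adjoint satisfies $\mathcal B\mathcal B^*=M_S/\alpha$. We represent the pressure by

$$y=(y_1,y_2,y_3)=\alpha\alpha_p^{-1}\mathcal B^*p.$$

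Then

$$B^Tp=\theta\omega Dy_1,\qquad\|(u,p)\|_E^2=\|u\|^2+\|y\|^2,\qquad\nu\|y\|^2\le\|y_1\|^2+\|y_2\|^2.\tag{3.1}$$

Let $\tilde v=(v,-\alpha_py_2,0)$. Since $\mathcal B\tilde v=Bv-Cp$, the orthogonal projection of $\tilde v$ onto the range of $\mathcal B^*$ is $\alpha\mathcal B^*p'=y^+-y$. Hence

$$\tilde v=x^++(y^+-y),\qquad\mathcal Bx^+=0,\tag{3.2}$$

and the first block of $x^+$ is $u^+$. In every iteration after the first one, we denote by $x$ the vector $x^+$ of the previous iteration. Thus $\mathcal Bx=0$ and $x_1=u$. Finally, let

$$d=v-u,\qquad r=d+\theta y_1,\qquad W=\|x\|^2+\theta\|y\|^2+\alpha_p\|x_2+y_2\|^2.$$

The next lemma holds however $v$ is computed.

**Lemma 3.1.** *Let $\theta\le2$. In every iteration after the first one,*

$$2\langle v,r\rangle=W^+-W+\mathcal D,\tag{3.3}$$

*where*

$$\mathcal D\ge\|x^+-x\|^2+(2-\theta)\|y^+-y\|^2+2\alpha\beta\theta^2\|y_2\|^2.\tag{3.4}$$

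*Moreover,*

$$\|x\|^2+\theta^2\|y\|^2\le\frac8\nu\,\Gamma,\qquad\Gamma=\|v\|^2+\|r\|^2+\theta^2\|y_2\|^2+\|x^+-x\|^2.\tag{3.5}$$

*Proof.* We evaluate $2\langle\tilde v,\tilde v-x+\theta y\rangle$ in two ways. The vectors $x,x^+$ are orthogonal to $y,y^+$. By (3.2), the quantity therefore equals

$$\|x^+\|^2-\|x\|^2+\|x^+-x\|^2+\theta(\|y^+\|^2-\|y\|^2)+(2-\theta)\|y^+-y\|^2.$$

On the other hand, its first block contributes $2\langle v,r\rangle$ and its third block contributes zero. Since $x_2^++y_2^+=(1-\alpha_p)y_2$, the second block contributes

$$\begin{aligned}2\alpha_p\langle x_2,y_2\rangle-2\alpha_p(\theta-\alpha_p)\|y_2\|^2={}&-\alpha_p\big(\|x_2^++y_2^+\|^2-\|x_2+y_2\|^2\big)\\&-\alpha_p\|x_2\|^2-\alpha_p(2\theta-\alpha_p^2)\|y_2\|^2.\end{aligned}$$

This gives (3.3) and (3.4), because $\alpha_p(2\theta-\alpha_p^2)=\beta\theta^2(2-\theta\beta^2)\ge2\alpha\beta\theta^2$.

Next, let $a^2=\|v\|^2+\theta^2\|y_2\|^2$. Since $\alpha_p\le\theta$, we have $\|x^+\|\le\|\tilde v\|\le a$. Hence $\|x\|\le a+\|x^+-x\|\le\sqrt{2\Gamma}$. From $\theta y_1=r-v+u$ and (3.1),

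$$\theta\sqrt\nu\,\|y\|\le\|r\|+a+\|x\|\le\|r\|+2a+\|x^+-x\|\le\sqrt{6\Gamma}.$$

These two bounds give (3.5). □

For $C=0$, $M_S=\widehat S$, and $\theta=1$, (3.3) is the familiar energy identity of incremental projection schemes; see [7].

## 4. Convergence analysis

### 4.1. A criterion on the momentum step

Lemma 3.1 reduces convergence to an inequality that involves only $A$, $Y$, and the relaxation factors.

**Theorem 4.1.** *Let $\theta\le2$. Assume that there are $\varepsilon\ge0$ and a diagonal matrix $\Omega$ with entries in $[0,\kappa]$ such that step 1 always satisfies*

$$2\langle v,r\rangle+\|v+y_1\|_\Omega^2-\|u+y_1\|_\Omega^2\le-\varepsilon\big(\|v\|^2+\|r\|^2\big).\tag{4.1}$$

*Then, for all $k\ge1$,*

$$\|T^k\|_E\le\xi\hat\rho^{\,k-1},\tag{4.2}$$

*where*

$$\xi=\big(1+\sqrt{5+2\kappa}\big)\sqrt{\frac{4+\kappa}\vartheta},\qquad\hat\rho^2=1-\frac{\nu\vartheta^2\min(\varepsilon,2\alpha\beta)}{8(4+\kappa)}.$$

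*Moreover, $\rho(T)<1$ if $\varepsilon>0$ or $\theta<2$.*

*Proof.* Let $F=W+\|u+y_1\|_\Omega^2$. Since $x\perp y$ and $\alpha_p\le2$,

$$\vartheta(\|x\|^2+\|y\|^2)\le F\le(4+\kappa)(\|x\|^2+\|y\|^2).\tag{4.3}$$

By (3.2), $u^++y_1^+=v+y_1$. Hence (3.3), (3.4), and (4.1) give

$$F^+-F\le-\mathcal D-\varepsilon(\|v\|^2+\|r\|^2)\le-\min(\varepsilon,2\alpha\beta)\,\Gamma.$$

With (3.5) and (4.3), this shows $F^+\le\hat\rho^2F$ in every iteration after the first one.

For the first iteration, we use $2\langle v,r\rangle\ge\|v\|^2-\|v-r\|^2$ and (4.1) to obtain

$$\|v\|^2\le\|u-\theta y_1\|^2+\kappa\|u+y_1\|^2\le(5+2\kappa)\|(u,p)\|_E^2.$$

The vector $x^++y^+=(v+y_1,(1-\alpha_p)y_2,y_3)$ has norm at most $\|v\|+\|y\|$. Together with (4.3), this proves (4.2).

If $\varepsilon=0$ and $\theta<2$, the values of $\mathcal D$ are still summable. By (3.4), $(I-T)T^k\to0$. Since $I-T=P^{-1}K$ is nonsingular, $T^k\to0$. □

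### 4.2. Exact momentum solves

**Theorem 4.2** (exact momentum solves). *Let $Y=A_\omega^{-1}$ and assume (1.3). Then, for all $k\ge1$,*

$$\|T^k\|_E\le\frac{2(1+\sqrt5)}{\sqrt\vartheta}\Big(1-\frac{\nu\vartheta^2\varepsilon}{64}\Big)^{(k-1)/2},\qquad\varepsilon=\min\Big(\frac{\underline\mu}\omega,\frac\omega{\overline\mu}\Big).$$

*Proof.* Step 1 reads $Av+\omega Dr=0$, so that $2\langle v,r\rangle=-2\omega^{-1}v^TAv$. We have both $v^TAv\ge\underline\mu\|v\|^2$ and $v^TAv\ge\omega^2\|r\|^2/\overline\mu$. Thus (4.1) holds with $\Omega=0$. The claim follows from Theorem 4.1, because $\varepsilon\le\min(\omega,\omega^{-1})\le4\alpha\beta$. □

For $\omega=(\underline\mu\,\overline\mu)^{1/2}$, one has $\varepsilon=(\underline\mu/\overline\mu)^{1/2}$. If $\underline\mu\sim h^2$, $\overline\mu\sim1$, and $1\le\theta\le2$, then $\mathcal O(\nu^{-1}h^{-1})$ iterations reduce the error by any fixed factor. For fixed $\alpha_u$, the bound is $\mathcal O(\nu^{-1}h^{-2})$.

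The dependence on $\varepsilon$ has the right order. Take $n=2$, $a_{11}=a_{22}=1$, $a_{12}=a_{21}=1-\underline\mu$, $B=(1\ \ 1)$, $C=0$, and $M_S=\widehat S$. Then $T$ has the eigenvalues $\omega/(\omega+\underline\mu)$ and $1-\theta\omega/(\omega+\overline\mu)$, so that $\rho(T)\ge1-2\varepsilon$.

Special cases of Theorem 4.2 are known under other names. When $C=0$, $M_S=\widehat S$, and $\theta=1$, the iteration is the Douglas–Rachford method [9], for which the square root effect is classical. For symmetric $A$ and general $\theta$, still with exact projections, it is the alternating direction method of multipliers with dual step $\theta$; the range $\theta<2$ appears in [6, 17]. Symmetric inexact solves in Douglas–Rachford iterations are treated in [2]. These results do not cover the sweeps considered next, which are nonsymmetric and start from the corrected velocity.

### 4.3. A single sweep

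Let $A$ be diagonally dominant and let $Y$ be given by (2.1). Then $\alpha^{-1}D-L$ is strictly diagonally dominant, so $Y$ exists. Step 1 can be written

$$D(v+\omega r)=Lv+Uu.\tag{4.4}$$

Let $\Lambda$ be the diagonal matrix with entries $\lambda_j=1-a_{jj}^{-1}\sum_i|L_{ij}|\in[0,1]$. Row dominance and the Cauchy–Schwarz inequality give

$$a_{ii}|v_i+\omega r_i|^2\le\sum_j\big(|L_{ij}||v_j|^2+|U_{ij}||u_j|^2\big).$$

Column dominance gives $\sum_i|U_{ij}|\le a_{jj}\lambda_j$. Summing over $i$, we find $\|v+\omega r\|^2\le\|v\|_{I-\Lambda}^2+\|u\|_\Lambda^2$, that is,

$$2\langle v,r\rangle+\omega^{-1}\big(\|v\|_\Lambda^2-\|u\|_\Lambda^2\big)+\omega\|r\|^2\le0.\tag{4.5}$$

The middle term does not telescope over the iterations, because the projection need not decrease $\|\cdot\|_\Lambda$. This is the source of the lower bound on $\alpha_p$.

**Theorem 4.3** (single sweep). *Let $A$ be diagonally dominant, let $Y$ be given by (2.1), and assume (1.4). Then $\rho(T)<1$.*

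*Proof.* Replace $(L,U)$ by $(L+\tau U,(1-\tau)U)$ with $\tau\in[0,1]$. This preserves (2.1), and $\tau=1$ gives an exact solve, for which $\rho(T)<1$ by Theorem 4.2. By continuity of the eigenvalues, it suffices to show that no splitting (2.1) gives an eigenvalue $z$ with $|z|=1$.

Suppose there is one. Since $P^{-1}K$ is nonsingular, $z\ne1$. Put $s=z-1$ and $t=|s|^2\in(0,4]$, so that $\operatorname{Re}s=-t/2$. Start the iteration at an eigenvector and consider the second iteration. The relations above apply to its real and imaginary parts. We have $x^+=zx$ and $y^+=zy$, hence $W^+=W$ and

$$2\operatorname{Re}\langle v,r\rangle=\mathcal D\ge t\|u\|^2+(2-\theta)t\|y_1\|^2+2\alpha\beta\theta^2\|y_2\|^2.\tag{4.6}$$

From (3.2), $\|\tilde v\|^2=\|x\|^2+t\|y\|^2$ and $zx_2=-(s+\alpha_p)y_2$. Since $|s+\alpha_p|^2=\alpha_p^2+(1-\alpha_p)t$, it follows that

$$\|v\|^2-\|u\|^2\ge t\|y_1\|^2\qquad\text{if }\alpha_p\le1.\tag{4.7}$$

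Let $\eta\in[0,\omega]$ and $c\ge0$, with $c=0$ unless $\alpha_p\le1$. Combining (4.5)–(4.7) gives

$$2\alpha\beta\theta^2\|y_2\|^2+\sum_ia_{ii}Q_i\le0,\tag{4.8}$$

where, with $\psi_i$ denoting the $i$th entry of $y_1$,

$$Q_i=t|u_i|^2+(2-\theta+c)t|\psi_i|^2+\eta|d_i+\theta\psi_i|^2+\Big(\frac{\lambda_i}\omega-c\Big)\big(|v_i|^2-|u_i|^2\big).$$

The first block of (3.2) reads $v_i+\psi_i=z(u_i+\psi_i)$. It implies

$$su_i=d_i-s\psi_i,\qquad|v_i|^2-|u_i|^2=-2\operatorname{Re}(d_i\overline{\psi_i}).\tag{4.9}$$

We now choose $\eta$ and $c$ so that every $Q_i$ is nonnegative and can vanish only if $u_i=0$. Condition (1.4) implies $\alpha^4\le16\beta^3$. Hence $\alpha<\frac45$, that is, $\omega^{-1}<4$.

*Case 1: $t=4$.* With $\eta=c=0$, we have $Q_i\ge(4-\omega^{-1})|u_i|^2$.

*Case 2: $2\theta\omega^2\ge1$.* Take $c=0$ and $\eta=1/(2\theta\omega)\le\omega$. Since $|d_i+\theta\psi_i|^2\ge4\theta\lambda_i\operatorname{Re}(d_i\overline{\psi_i})$, (4.9) gives $Q_i\ge t|u_i|^2$.

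*Case 3: $2\theta\omega^2<1$ and $t<4$.* Here $\theta^2\le2\theta<\omega^{-2}$, so that $\alpha_p<\alpha<1$. Take $\eta=\omega$ and $c=\sigma-\omega\theta$, where

$$\sigma=\Big(1-\frac t4\Big)\frac1{2\omega}+\frac t4\,\omega\theta.$$

This is a decreasing function of $t$, and $c\ge0$. Put $w=\lambda_i/\omega-\sigma$. Using (4.9) and $1+\omega=\alpha^{-1}$, we complete the square:

$$Q_i=\alpha^{-1}\big|d_i-\alpha(s+w)\psi_i\big|^2+f(w)|\psi_i|^2,$$
$$f(w)=(3-\theta/\alpha+\sigma)t+\omega\theta^2-\alpha\big(w^2+(1-w)t\big).$$

The function $f$ is concave, and $w\in[-\sigma,\omega^{-1}-\sigma]$. Moreover,

$$f(\omega^{-1}-\sigma)-f(-\sigma)=\frac\alpha\omega\big(t+2\sigma-\omega^{-1}\big)\ge0,$$

because the last factor is affine in $t$, zero at $t=0$, and positive at $t=4$. Therefore

$$f(w)\ge f(-\sigma)=(3-\alpha-\theta/\alpha+\beta\sigma)t+\omega\theta^2-\alpha\sigma^2.$$

The right-hand side is a strictly concave function of $t$. Its values at $t=0$ and $t=4$ are

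$$\frac1{\alpha\beta}\Big(\alpha_p^2-\frac{\alpha^4}{4\beta}\Big)\qquad\text{and}\qquad(2-\theta)\big(4+\beta(2-\theta)\big).$$

These are nonnegative by the two inequalities in (1.4). Hence $f(w)>0$ and $Q_i\ge0$. Further, $Q_i=0$ forces $\psi_i=d_i=0$, and then $u_i=0$ by (4.9).

In all cases, (4.8) gives $u=0$ and $y_2=0$. Then (4.5) and (4.6) give $r=0$ and $\Lambda v=0$. Column $j$ of $U$ vanishes when $\lambda_j=0$, so $Uv=0$. Now (4.4) gives $Av=0$, whence $v=0$ and $y_1=0$. By (3.1), the eigenvector is zero, a contradiction. □

The lower bound in (1.4) disappears if the sweep starts from the previous *predicted* velocity. This change costs one stored vector.

**Theorem 4.4** (modified starting vector). *Let $A$ be diagonally dominant and let $L,U$ be as in (2.1). Replace step 1 by*

$$(\alpha^{-1}D-L)v=Uv^-+\omega Du+b_A-B^Tp,$$

*where $v^-$ is the vector $v$ of the previous iteration (arbitrary at the start). If $\alpha_p<2(1-\alpha_u)$, the iteration converges from every initial guess.*

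*Proof.* For the errors, (4.4) and (4.5) hold with $Uu$ and $\|u\|_\Lambda$ replaced by $Uv^-$ and $\|v^-\|_\Lambda$. By (3.3), the quantity $W+\omega^{-1}\|v^-\|_\Lambda^2$ decreases by at least $\mathcal D+\omega\|r\|^2$ per iteration. Hence $r$, $y_2$, $x^+-x$, and $y^+-y$ tend to zero. By (3.2), so does $v-v^-$. Thus $Av=-\omega Dr-U(v-v^-)\to0$, and (3.5) completes the proof. □

### 4.4. Any number of sweeps

Now let $A$ be a diagonally dominant M-matrix. We consider inner solvers that satisfy, entrywise,

$$Y\ge\alpha D^{-1},\qquad T_A:=I-YA_\omega\ge0.\tag{4.10}$$

Every sweep (2.1) satisfies (4.10), as its Neumann series shows. So does ILU applied to $A_\omega$: it defines a regular splitting whose triangular factors are M-matrices [10], and its pivots do not exceed $a_{ii}/\alpha$.

Applying $Y_1$ and then $Y_2$ gives $Y=Y_2+T_{A,2}Y_1$ and $T_A=T_{A,2}T_{A,1}$. Hence (4.10) holds for every fixed finite sequence of such sweeps, including symmetric and alternating line Gauss–Seidel.

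**Theorem 4.5** (several sweeps). *Let $A$ be a diagonally dominant M-matrix and let $Y$ satisfy (4.10). Let $\gamma=\max(1,1/(2\theta))$. If $Y$ is a single sweep (2.1), one may instead take $\gamma=\beta+\alpha/(2\theta)$. If $\theta\le2$ and $\gamma\le\omega$, then the conclusions of Theorem 4.1 hold with*

$$\kappa=\omega^{-1},\qquad\varepsilon=\tfrac12\alpha^2\beta(\omega-\gamma)\,\underline\mu.$$

*In particular, (1.5) implies $\rho(T)<1$.*

*Proof.* Let $\mathbf 1$ be the vector of ones, $Z=\omega YD$, $\ell=YA\mathbf 1$, and $g=u-\theta y_1=v-r$. Then

$$v=T_Au+Zg,\qquad(T_A+Z)\mathbf 1+\ell=\mathbf 1,$$

with $T_A\ge0$, $Z\ge\beta I$, and $\ell\ge0$ entrywise. Thus $v_i$ is the mean of a random variable that takes the values $u_j$, $g_j$, and $0$ with probabilities $(T_A)_{ij}$, $Z_{ij}$, and $\ell_i$. We add up the variances of these variables with suitable weights.

The row sums of $T_A$ are at most $\alpha$, so $(I-T_A)^{-1}\ge I$ entrywise. In particular, $Y$ is nonsingular. Define

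$$\pi^T=\alpha\mathbf 1^TY^{-1}=(\alpha\mathbf 1^TA+\beta\mathbf 1^TD)(I-T_A)^{-1}.$$

Then $\pi_i\ge\beta a_{ii}$. Also $\pi^TZ=\beta\mathbf 1^TD$, which gives $\pi_i\le a_{ii}$. We may therefore write $\pi_i=a_{ii}(\beta+\alpha\lambda_i)$ with $\lambda_i\in[0,1]$. For a single sweep, $\Lambda=\operatorname{diag}(\lambda_i)$ is the matrix of section 4.3.

Consider the nonnegative quadratic form

$$\mathcal V(u,g,v)=\sum_i\pi_i\Big(\sum_j(T_A)_{ij}(v_i-u_j)^2+\sum_jZ_{ij}(v_i-g_j)^2+\ell_iv_i^2\Big)+\alpha\sum_j(A^T\mathbf 1)_ju_j^2,$$

and let $\mathcal V$ denote its value at the vectors of step 1. The definition of $\pi$ gives $\pi^TT_A+\alpha\mathbf 1^TA=\alpha\mathbf 1^TD\Lambda$. Expanding the variances, we obtain

$$\mathcal V=\alpha\big(\|u\|_\Lambda^2-\|v\|_\Lambda^2\big)+\beta\big(\|g\|^2-\|v\|^2\big).\tag{4.11}$$

Take $\Omega=\Lambda/\omega$ and let $X$ be the left-hand side of (4.1). Since $2\langle v,r\rangle=\|v\|^2+\|r\|^2-\|g\|^2$,

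$$\beta X=\beta\|r\|^2+2\alpha\langle d,\Lambda y_1\rangle-\mathcal V=\beta\|r\|^2+\frac\alpha{2\theta}\big(\|r\|_\Lambda^2-\|d-\theta y_1\|_\Lambda^2\big)-\mathcal V.$$

Let $R=\beta\|r\|^2+\alpha\|r\|_\Lambda^2$ for the first choice of $\gamma$, and $R=\|r\|^2$ for the second. In both cases, $R\ge\beta\|r\|^2+\alpha\|r\|^2_\Lambda$ and

$$\beta X\le\gamma R-\frac\alpha{2\theta}\|d-\theta y_1\|_\Lambda^2-\mathcal V.\tag{4.12}$$

We need two lower bounds on $\mathcal V$. The $i$th random variable takes the value $g_i=v_i-r_i$ with probability at least $\beta$. Its variance is therefore at least $\beta r_i^2/(1-\beta)=\omega r_i^2$. For the first choice of $\gamma$, this proves

$$\mathcal V\ge\omega R.\tag{4.13}$$

For the second choice, (4.13) follows from (4.11) and (4.5).

Next, the identity $T_A+\alpha^{-1}YD=I+Y(D-A)$ gives $T_A+Z\ge\alpha\beta D^{-1}(D-A)$ entrywise. Also $\ell\ge\alpha D^{-1}A\mathbf 1$. Comparing term by term with

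$$2v^TAv=\sum_{i\ne j}|a_{ij}|(v_i-v_j)^2+\sum_i(A\mathbf 1+A^T\mathbf 1)_iv_i^2,$$

we find $\mathcal V(v,v,v)\ge2\alpha\beta^2\underline\mu\|v\|^2$. Furthermore,

$$\mathcal V(d,r,0)=\alpha\|d\|_\Lambda^2+\beta\|r\|^2\le R+\tfrac\alpha2\|d-\theta y_1\|_\Lambda^2.$$

Since $(u,g,v)=(v,v,v)-(d,r,0)$, it follows that

$$\mathcal V\ge\tfrac12\mathcal V(v,v,v)-\mathcal V(d,r,0)\ge\alpha\beta^2\underline\mu\|v\|^2-R-\tfrac\alpha2\|d-\theta y_1\|_\Lambda^2.\tag{4.14}$$

Let $\delta=\alpha(\omega-\gamma)/2$, so that $0\le\delta\le\frac12\le\theta^{-1}$. Insert into (4.12) the combination of (4.13) and (4.14) with weights $1-\delta$ and $\delta$. The result is

$$\beta X\le-\frac\delta\alpha R-\delta\alpha\beta^2\underline\mu\|v\|^2.$$

As $R\ge\beta\|r\|^2$, this implies (4.1) with $\varepsilon=\delta\alpha\beta\underline\mu$. Finally, for the first choice of $\gamma$, the condition $\gamma\le\omega$ means $\alpha\le\frac12$ and $\alpha_p\ge\alpha/2$. □

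For a single sweep, $\gamma<\omega$ means $\alpha_p>\alpha_u^2/(2(1-\alpha_u))$. In this part of the region (1.4), and for M-matrices, Theorem 4.5 adds a norm estimate to Theorem 4.3.

### 4.5. The Navier–Stokes equations

Consider the nonlinear system

$$A_0u+N(u)u+B^Tp=b_A,\qquad Bu-Cp=b_C,\tag{4.15}$$

where $A_0$ is SPD and $N(u)$ is skew-symmetric and linear in $u$. This is the form given by energy conserving discretizations of the convection term. SIMPLE uses $A=A_0+N(u)$ with the current velocity, so that $D=\operatorname{diag}(A_0)$ is fixed.

Let $(\hat u,\hat p)$ solve (4.15), and define the matrix $G$ by $Gu=N(u)\hat u$. The solution is *energy stable* if $H=A_0+\frac12(G+G^T)$ is SPD.

**Theorem 4.6** (nonlinear iteration). *Let $(\hat u,\hat p)$ be energy stable, and let $\chi=\|H^{-1/2}GD^{-1/2}\|_2$. If*

$$\chi^2<2\omega\min(1,2-\theta),\tag{4.16}$$

*then SIMPLE with exact momentum solves converges to $(\hat u,\hat p)$ from every initial guess.*

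*Proof.* For the errors, steps 2 and 3 are unchanged, and step 1 reads

$$A_0v+N(\hat u+u)v+Gu+\omega Dr=0.\tag{4.17}$$

Skew-symmetry and $u=v-d$ give

$$2\langle v,r\rangle\le-\frac2\omega\Big(v^THv-\chi\,(v^THv)^{1/2}\|d\|\Big).$$

By (3.2), $\|d\|^2\le\|\tilde v-x\|^2=\|x^+-x\|^2+\|y^+-y\|^2$. Hence (3.3), (3.4), and (4.16) give a constant $c>0$ such that

$$W^+-W\le-c\,\big(v^THv+\|d\|^2+\|y_2\|^2\big).$$

Thus $v$, $d$, $y_2$, and $u=v-d$ tend to zero. By (4.17), $r\to0$, whence $y_1\to0$. By (3.1), $p\to0$. □

The classical small data condition for uniqueness gives $q=\|A_0^{-1/2}GA_0^{-1/2}\|_2<1$. The solution is then energy stable, and $\chi^2\le q^2\lambda_{\max}(D^{-1}A_0)/(1-q)$. If $q$ stays away from $1$ and $\lambda_{\max}(D^{-1}A_0)$ is bounded, (4.16) can be met with factors independent of the mesh.

## 5. Illustration

Table 5.1 applies the results to Patankar's pair and to two customary pairs with $\alpha_p=1-\alpha_u$ (the last is used, for example, in [16]). The entries come from the theorems, not from experiments.

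**Table 5.1.** *"Yes" means convergence for all systems covered by the theorem. "No" means divergence for at least one of them, by Theorem A.1.*

| $(\alpha_u,\alpha_p)$ | Lower bound in (1.4) | Upper bound | Exact solve (Thm. 4.2) | One sweep (Thm. 4.3) | Modified start (Thm. 4.4) |
|---|---|---|---|---|---|
| (0.5, 0.8) | 0.177 | 1.0 | yes | yes | yes |
| (0.7, 0.3) | 0.447 | 0.6 | yes | no | yes |
| (0.8, 0.2) | 0.716 | 0.4 | yes | no | yes |

The first pair also satisfies (1.5). The region (1.4) is nonempty exactly when $\alpha_u^4\le16(1-\alpha_u)^3$, that is, for $\alpha_u\le0.736\ldots$. It contains $\alpha_p=1-\alpha_u$ exactly when $\alpha_u\le0.647\ldots$.

## 6. Conclusions

We have determined the relaxation factors for which SIMPLE always converges, both with exact momentum solves and, for diagonally dominant $A$, with one Gauss–Seidel sweep. As long as $M_S$ dominates $\widehat S$, the accuracy of the pressure solver enters the rate estimates but not these regions.

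With exact momentum solves, any $\alpha_p$ between $1-\alpha_u$ and $2(1-\alpha_u)$ is safe, and the rate bound is best for $1-\alpha_u$ of order $h$. For diagonally dominant M-matrices, Patankar's pair is safe with any fixed number of sweeps. With one sweep, large values of $\alpha_u$ become safe if $\alpha_p<2(1-\alpha_u)$ and the sweep starts from the previous predicted velocity.

The analysis has limits. The inner solvers are fixed linear maps, so stopping tests are not covered. Condition (1.5) is only shown to be sufficient. The upper bound on $\alpha_p$ is needed for the standard staggered Stokes discretization, but our example for the lower bound uses a matrix $B$ that is not a discrete divergence. Particular flow problems may therefore tolerate smaller values of $\alpha_p$.

## Appendix A. Divergence outside the stated regions

**Theorem A.1.** *Let $C=0$ and $M_S=\widehat S$.*

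1. *Let $A$ be symmetric and $Y=A_\omega^{-1}$. If some $g$ in the range of $D^{-1}B^T$ satisfies $g^TAg<\omega(\theta/2-1)\,g^TDg$, then $T$ has an eigenvalue less than $-1$.*
2. *If (1.4) fails, there are a diagonally dominant M-matrix $A$ with SPD symmetric part and a real matrix $B$ of full row rank such that $\rho(T)>1$ with one point Gauss–Seidel sweep. If (1.3) fails, they can be chosen so that this sweep is an exact solve.*

Part 1 applies to the marker and cell discretization of the Stokes problem on the unit square. Take for $g$ the discrete gradient of a fixed smooth nonzero function with compact support. Then $g^TAg/g^TDg=\mathcal O(h^2)$. Hence SIMPLE with exact solves diverges on all sufficiently fine meshes whenever $\alpha_p>2(1-\alpha_u)$.

*Proof.* Here the second and third blocks in section 3 vanish, and we write $y$ for $y_1$. Let $\Pi$ be the $D$-orthogonal projector onto the range of $D^{-1}B^T$.

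For exact solves and $\zeta\ne0,1$, consider

$$\Phi(\zeta)=A+\omega D\Big((1-\zeta)I+\zeta\Big(1+\frac\theta{1-\zeta}\Big)\Pi\Big).$$

If $\Phi(\zeta)v=0$ with $v\ne0$, then $u=\zeta(I-\Pi)v$ and $y=\zeta(1-\zeta)^{-1}\Pi v$ define an eigenvector of $T$ with eigenvalue $1/\zeta$. In part 1, $\Phi(\zeta)$ is symmetric for real $\zeta$, $\Phi(0)$ is SPD, and $g^T\Phi(-1)g<0$. Hence $\Phi$ is singular at some $\zeta\in(-1,0)$, which proves part 1.

For part 2, let $J$ be the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere. The upwind matrices $I-J$ and $I-J^T$ are diagonally dominant M-matrices with SPD symmetric part.

*The upper bound.* Let $\theta>2$, $A=I-J$, and $B=g^T$ with $g=n^{-1/2}\mathbf 1$. Gauss–Seidel is then exact. For $\zeta\in[-1,0]$, the matrix $\Phi(\zeta)$ is singular when

$$1+\omega\zeta\Big(1+\frac\theta{1-\zeta}\Big)\,g^T\big(A+\omega(1-\zeta)I\big)^{-1}g=0.$$

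The left-hand side equals $1$ at $\zeta=0$. Since $\|Ag\|\to0$, its value at $\zeta=-1$ tends to $(2-\theta)/4<0$ as $n\to\infty$. So it has a root in $(-1,0)$ for large $n$.

*The lower bound.* Let $\alpha_p<\alpha^2/(2\sqrt\beta)$. Put $s=z-1$. The number $z$ is an eigenvalue of $T$ if there are $u$ in the null space of $B$ and $y\ne0$ in the range of $B^T$ such that

$$(sY^{-1}+A)u+(sY^{-1}+\theta\omega D)y=0.\tag{A.1}$$

Indeed, step 1 then gives $v=zu+sy$, so that $u^+=zu$ and $y^+=zy$.

Take $A=\operatorname{diag}(I-J,\,I-J^T)$. Gauss–Seidel gives $Y^{-1}=\operatorname{diag}(\alpha^{-1}I-J,\,\alpha^{-1}I)$. For $z$ near $1$, (A.1) becomes $y=-Fu$, where $F=\operatorname{diag}(f_1(J),f_2(J^T))$ and

$$f_1(\lambda)=\frac{z-\beta-\alpha z\lambda}{\alpha_p+s(1-\alpha\lambda)},\qquad f_2(\lambda)=\frac{z-\beta-\alpha\lambda}{\alpha_p+s}.$$

We show that $0$ lies in the field of values of $F$ for some $|z|>1$ and some $n$.

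First let $z=e^{\mathrm i\varphi}$ with small $\varphi>0$. For fixed real $a$,

$$z-\beta-\alpha e^{\mathrm i\varphi(1-a)/\alpha}=\mathrm ia\varphi+\frac{\beta-2a+a^2}{2\alpha}\varphi^2+\mathcal O(\varphi^3).$$

Choose $\lambda_1$ and $\lambda_2$ on the unit circle by $z\lambda_1=e^{\mathrm i\varphi(1-\sqrt\beta)/\alpha}$ and $\lambda_2=e^{\mathrm i\varphi(1+\sqrt\beta)/\alpha}$. The denominators of $f_1(\lambda_1)$ and $f_2(\lambda_2)$ are $\alpha_p+\mathrm i\beta\varphi+\mathcal O(\varphi^2)$ and $\alpha_p+\mathrm i\varphi+\mathcal O(\varphi^2)$. Therefore

$$\begin{aligned}\alpha_pf_1(\lambda_1)&=\mathrm i\sqrt\beta\,\varphi+\Big(\frac{\beta-\sqrt\beta}\alpha+\frac{\beta\sqrt\beta}{\alpha_p}\Big)\varphi^2+\mathcal O(\varphi^3),\\ \alpha_pf_2(\lambda_2)&=-\mathrm i\sqrt\beta\,\varphi+\Big(\frac{\beta+\sqrt\beta}\alpha-\frac{\sqrt\beta}{\alpha_p}\Big)\varphi^2+\mathcal O(\varphi^3).\end{aligned}$$

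The two coefficients of $\varphi^2$ add up to $\sqrt\beta\,(2\sqrt\beta/\alpha-\alpha/\alpha_p)$, which is negative. Hence, for small $\varphi$, the segment joining $f_1(\lambda_1)$ and $f_2(\lambda_2)$ crosses the negative real axis. The arguments of its endpoints tend to $\pm\pi/2$, while $f_2(-1)\to2\alpha/\alpha_p>0$. So $0$ is interior to the triangle with vertices $f_1(\lambda_1)$, $f_2(\lambda_2)$, and $f_2(-1)$. Fix such a $\varphi$, keep $\lambda_1$ and $\lambda_2$, and move $z$ slightly outside the unit circle so that this remains true.

For $|\lambda|=1$, the unit vector $e=n^{-1/2}(\lambda^{-j})_{j=1}^n$ satisfies $\|Je-\lambda e\|\to0$ as $n\to\infty$. The power series of $f_1$ converges absolutely on the closed unit disk, so $e^*f_1(J)e\to f_1(\lambda)$. The same argument applies to $f_2(J^T)$. The three vertices are thus limits of points in the field of values of $F$, which is convex. For large $n$ there is therefore $u\ne0$ with $u^*Fu=0$. The vector $y=-Fu$ is nonzero, because the blocks of $F$ are triangular with nonzero diagonal.

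To obtain a real $B$, replace $A$ by $\operatorname{diag}(A,A)$, and let $\tilde u=(u,\mathrm iu)$ and $\tilde y=(y,\mathrm iy)$. Then $\tilde y^*\tilde u=\tilde y^T\tilde u=\tilde y^T\tilde y=0$. The matrix $B$ with rows $\operatorname{Re}\tilde y^T$ and $\operatorname{Im}\tilde y^T$ therefore has rank two and satisfies $B\tilde u=0$. Since $\tilde y$ is in the range of $B^T$ and (A.1) holds for $(\tilde u,\tilde y)$, we conclude that $\rho(T)\ge|z|>1$. □
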